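# Open quantum Hopfield networks that retain almost every initial pattern at low temperature and weak drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gardner-type calculations assign a finite optimal storage capacity to classical and open quantum Hopfield networks that must sustain an overlap $m<1$ with random patterns. We show that the exact Lindblad dynamics has no such limit at sufficiently low temperature and weak transverse field, even when the network is started in the pattern itself. For every $m<1$ we construct one pattern-independent, asymmetric coupling matrix with zero diagonal and spherical normalization. For all but an exponentially small fraction of the $2^N$ initial configurations, it keeps the expected overlap with that configuration at least $m$ for a time $\exp(N^{1/4})$. The allowed temperature and field depend on $m$ but not on $N$. Exponentially many random patterns are therefore retained. The network builds an error-correcting code around its own initial state while already exposed to noise. It preserves a cue and does not improve it.

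*Introduction—* The storage capacity $\alpha=p/N$ measures how many random patterns a network of $N$ neurons can hold. It is about $0.138$ for Hopfield's network with Hebbian couplings [1]. With optimal couplings and exact fixed points it equals $2$ [2]. Extensions of Gardner's calculation that tolerate errors [3], or require a minimal overlap $m$ at finite temperature [4], again give finite values.

Bödeker, Fiorelli and Müller [5] carried this program over to the open quantum Hopfield model [6], in which thermal spin flips compete with a transverse field $\Omega$. For a diluted network, under mean-field, homogeneity and replica-symmetric approximations, they obtained a finite capacity $\alpha_c(m,T,\Omega)$. Later work on this model justified mean-field equations for finitely many patterns [7] and simulated small systems [8].

Much larger capacities are known if the model or the patterns are changed. Examples use many-body interactions [9] or general quantum channels [10]. Self-couplings freeze configurations at zero temperature [11], but they freeze errors too. Pairwise networks can have superpolynomially many robust attractors [12], and even exponentially many, as shown by Chaudhuri and Fiete [13], whose construction is the closest to ours. These attractors are specially structured states. As in the theory of memories made of noisy components [14], information is protected once it has been encoded.

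In this work we keep the model, the normalization and the random patterns of Ref. [5], and we allow no encoding step. The network starts in a raw pattern and must stay close to it at all subsequent times, up to a time that diverges with $N$. We prove that, at small enough $T$ and $\Omega$, a single asymmetric network passes this test for almost every pattern. The number of random patterns that can be retained is thus exponential in $N$. To our knowledge this is new also for $\Omega=0$.

*The method: admissible paths—* We replace the mean-field closure by differential inequalities. In the $\sigma^z$ basis, the drive adds to the classical master equation a current that can be written with signed flip rates of size at most $|\Omega|$. After a slight smoothing, the joint law of a family of macroscopic observables is transported by a flow. The velocity of this flow is an average of classical drifts, up to a small error. It is then enough to analyze deterministic paths that obey the drift inequalities. The argument draws on Bell's probability currents and on the smoothing of continuity equations [15].

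*Open quantum Hopfield model—* The state evolves according to

$$
\dot\rho=-i\Omega\sum_i[\sigma_i^x,\rho]+\sum_{i,\pm}\Big(\Gamma_{i,\pm}\rho\,\Gamma_{i,\pm}^\dagger-\tfrac12\{\Gamma_{i,\pm}^\dagger\Gamma_{i,\pm},\rho\}\Big),\tag{1}
$$

where $\beta=1/T$ and

$$
\Gamma_{i,\pm}=\frac{e^{\pm\beta h_i/2}}{\sqrt{2\cosh\beta h_i}}\,\sigma_i^\pm,\qquad h_i=\frac1{\sqrt N}\sum_{j}J_{ij}\sigma_j^z .
$$

The couplings range over the space used in Ref. [5],

$$
J_{ii}=0,\qquad \sum_jJ_{ij}^2=N\quad\text{for all }i,\tag{2}
$$

with no symmetry imposed. The overlap with $\xi\in\{\pm1\}^N$ is $M_z^\xi=N^{-1}\sum_i\xi_i\sigma_i^z$.

*Dynamics of the network—* Most neurons carry data. A small fraction give up their initial values and perform three tasks.

1. **Temporary holding.** A neuron cannot read its own state, so an unstructured pattern starts to decay at once. An auxiliary population rapidly tracks a random projection of the data, much as in balanced spiking networks [16]. This gives the data an effective self-coupling, which slows the decay but does not stop it.
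2. **Correction.** Meanwhile, the network digitizes a second random projection, by an iteration related to Kashin representations [17]. The stored digits are then used to correct sparse errors, as in compressed sensing [18].
3. **Protection of the digits.** The digits are noisy too. A shorter string protects them, a still shorter one protects that string, and so on, as in Spielman's cascaded codes [19]. The last string is short enough to be repeated.

Building the cascade takes a time of order $\ln N$, longer than an unprotected neuron survives. An internal clock therefore switches on the correction of each level as soon as the next level is written. No level is unprotected for more than a time independent of $N$.

*Results—* The proofs are given in the Supplemental Material.

**Theorem.** *For every $0<m<1$ there are $T_0,\Omega_0,c_m>0$ with the following property. For all sufficiently large $N$, there are a matrix $J$ satisfying (2) and a set $\mathcal T\subset\{\pm1\}^N$ with $|\mathcal T|\ge(1-e^{-c_mN})2^N$ such that*

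$$
\operatorname{Tr}\big[\rho(t)M_z^\xi\big]\ge m\qquad\text{for all }0\le t\le\exp(N^{1/4})\tag{3}
$$

*whenever $0<T\le T_0$, $|\Omega|\le\Omega_0$, $\xi\in\mathcal T$, and $\rho(0)=|\xi'\rangle\langle\xi'|$ for a configuration $\xi'$ that differs from $\xi$ in at most $c_mN$ sites.*

A union bound gives the consequence for random patterns.

**Corollary.** *Under the same conditions, with probability at least $1-e^{-c_mN/2}$, all of $p=\lfloor e^{c_mN/2}\rfloor$ independent unbiased patterns satisfy (3).*

So if storage means sustaining overlap $m$ at every finite time in the thermodynamic limit, the optimal load $p/N$ is unbounded for $T\le T_0(m)$ and $|\Omega|\le\Omega_0(m)$. The same holds for diluted networks made of disjoint, slowly growing blocks (Sec. IV).

This does not contradict the replica calculation of Ref. [5] within its ansatz. That calculation assumes $\langle\sigma_i^z\rangle=\xi_i\langle M_z^\xi\rangle$, so that the misalignment is spread evenly. Our network concentrates the permitted misalignment on the auxiliary neurons and uses it as redundancy. The homogeneous value is therefore not an upper bound over all couplings (2).

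*Conclusions and outlook—* At low temperature and weak drive, any fixed tolerance $1-m$ lets a pairwise open quantum network retain almost every initial configuration. A sustained overlap alone therefore does not define a finite capacity, even when it is tested from the pattern itself. The network does not complete patterns, since a randomly corrupted cue is itself typical and is retained with its errors.

Our constants are very small and have not been optimized. We leave open whether symmetric couplings suffice, whether the lifetime can be exponential in $N$, and whether the exceptional set can be removed.

## References

[1] J. J. Hopfield, PNAS **79**, 2554 (1982); D. J. Amit, H. Gutfreund and H. Sompolinsky, Ann. Phys. **173**, 30 (1987).

[2] T. M. Cover, IEEE Trans. Electron. Comput. **14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[3] E. Gardner and B. Derrida, J. Phys. A **21**, 271 (1988).

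[4] G. M. Shim, D. Kim and M. Y. Choi, J. Phys. A **26**, 3741 (1993).

[5] L. Bödeker, E. Fiorelli and M. Müller, Phys. Rev. Research **5**, 023074 (2023), arXiv:2210.07894.

[6] P. Rotondo *et al.*, J. Phys. A **51**, 115301 (2018).

[7] E. Fiorelli, M. Müller, I. Lesanovsky and F. Carollo, arXiv:2302.04155.

[8] J. J. Torres and D. Manzano, arXiv:2305.02681.

[9] M. Demircigil *et al.*, J. Stat. Phys. **168**, 288 (2017).

[10] M. Lewenstein *et al.*, Quantum Sci. Technol. **6**, 045002 (2021); A. Labay-Mora *et al.*, arXiv:2408.14272.

[11] V. Folli, M. Leonetti and G. Ruocco, Front. Comput. Neurosci. **10**, 144 (2017).

[12] C. Hillar and N. M. Tran, arXiv:1411.4625; A. Kumar *et al.*, arXiv:2605.24611.

[13] R. Chaudhuri and I. Fiete, arXiv:1704.02019.

[14] M. G. Taylor, Bell Syst. Tech. J. **47**, 2299 (1968).

[15] J. S. Bell, "Beables for quantum field theory," in *Speakable and Unspeakable in Quantum Mechanics* (Cambridge, 1987); L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows* (Birkhäuser, 2005), Ch. 8.

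[16] M. Boerlin, C. K. Machens and S. Denève, PLoS Comput. Biol. **9**, e1003258 (2013).

[17] Yu. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

[18] E. Candès and T. Tao, IEEE Trans. Inf. Theory **51**, 4203 (2005); T. Blumensath and M. E. Davies, Appl. Comput. Harmon. Anal. **27**, 265 (2009).

[19] D. A. Spielman, IEEE Trans. Inf. Theory **42**, 1723 (1996).

[20] R. Vershynin, arXiv:1011.3027; A. E. Litvak *et al.*, J. Reine Angew. Math. **589**, 1 (2005).

[21] M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).

---

# Supplemental Material

## I. Derivation of the macroscopic inequalities

### A. Probes and records

The digits computed by the network are random. To measure later errors against them, we need a classical record that does not alter the dynamics.

A *probe* of neuron $i$ is a neuron with field $\sigma_i^z$ that no other neuron reads. Its jump amplitudes have the form $f_\pm=f_0\pm f_1\sigma_i^z$, with $4f_1^2=1-\operatorname{sech}\beta$. On an observable $O$ that does not involve the probe, its adjoint dissipator acts as

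$$
-\tfrac12f_1^2[\sigma_i^z,[\sigma_i^z,O]]=\gamma\Big(\sum_\pm\Pi_i^\pm O\,\Pi_i^\pm-O\Big),\qquad \gamma=\tfrac12(1-\operatorname{sech}\beta),
$$

where $\Pi_i^\pm=(1\pm\sigma_i^z)/2$. Tracing out the probe therefore gives exactly a projective measurement of $\sigma_i^z$ at rate $\gamma$. For $\beta\ge2$ we have $\gamma\in[\frac14,\frac12]$.

We trace out all probes and attach a classical bit, the *record*, to each probed neuron. An *open* record is overwritten by each measurement outcome, and a *closed* record is unchanged. Whether a record is open may depend on the other records. Summing over records recovers the original evolution, so they are only a device of the proof.

Let $\sigma$ denote a spin configuration $s$ together with all records, and let $p_t(\sigma)$ be its probability. A *move* is a single spin flip, or the flip of an open record that disagrees with its spin. The classical rates $w$ of these moves are, respectively,

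$$
w_i=\tfrac12(1-s_i\mu_i),\quad\text{where }\mu_i=\tanh\beta h_i(s),\qquad\text{and}\qquad\gamma .
$$

For a function $X(\sigma)$ and a tolerance $\eta>0$, define

$$
\mathcal GX=\sum_{\rm moves}w\,\Delta X,\qquad \mathcal AX=\mathcal GX+\eta\sum_{\rm moves}|\Delta X| .
$$

### B. Admissible paths

Let $X=(X_a)$ be a family of at most $N$ functions such that every move has $\sum_a|\Delta X_a|=O(N^{-1/3})$. Fix an initial configuration $\sigma_0$ and put $t_{\max}=\exp(N^{1/4})$.

An absolutely continuous path $Y(t)$ on $[0,t_{\max}]$ is *admissible* if $|Y(0)-X(\sigma_0)|_\infty\le\eta$, the set

$$
\mathcal N(t)=\{\sigma:|X(\sigma)-Y(t)|_\infty\le\eta\}
$$

is never empty, and for every $a$ and almost every $t$,

$$
\dot Y_a(t)\le\max_{\sigma\in\mathcal N(t)}\mathcal AX_a(\sigma).\tag{S1}
$$

**Lemma 1.** *Fix $\eta>0$, let $|\Omega|\le\eta/2$, and let $N$ be large. If every admissible path has $Y_a(t)\le u$ at a given time $t\le t_{\max}$, then $p_t(X_a>u+\eta)\le1/N$.*

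*Proof.* The dissipators contribute the classical master equation to $\dot p_t$. The drive adds an antisymmetric current between configurations $\sigma,\sigma'$ that differ in one spin. By positivity of the state, its modulus is at most

$$
2|\Omega|\sqrt{p_t(\sigma)p_t(\sigma')}\le|\Omega|\,[p_t(\sigma)+p_t(\sigma')].
$$

Dividing the current from $\sigma$ to $\sigma'$ by $p_t(\sigma)+p_t(\sigma')$ gives a signed rate that reproduces it. Thus $p_t$ solves a master equation with signed, time-dependent rates $\tilde w$, where $|\tilde w-w|\le|\Omega|$.

Put $\lambda=N^{3/10}$ and

$$
K(Y)=\prod_a\frac\lambda\pi\operatorname{sech}(\lambda Y_a),\qquad \bar p_t(Y)=\sum_\sigma p_t(\sigma)K(Y-X(\sigma)).
$$

This is the density of $X$ plus independent noise. It solves $\partial_t\bar p_t+\nabla\cdot(\bar p_tv)=0$ with

$$
\bar p_tv=\sum_\sigma p_t(\sigma)\sum_{\rm moves}\tilde w\,\Delta X\int_0^1K(Y-X(\sigma)-u'\Delta X)\,du' .
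$$

The field $v$ is bounded and Lipschitz in $Y$. Hence the solution of $\dot Y=v$, started with law $\bar p_0$, has law $\bar p_t$ at time $t$.

Since $|\partial_a\ln K|\le\lambda$ and $\lambda N^{-1/3}\to0$, the integral equals $K(Y-X(\sigma))$ up to a factor that t  ends to one uniformly. Therefore

$$
v_a(Y)\le\sum_\sigma\pi_t(\sigma|Y)\,\mathcal AX_a(\sigma),\qquad \pi_t(\sigma|Y)=\frac{p_t(\sigma)K(Y-X(\sigma))}{\bar p_t(Y)} .
$$

Both $|v_a|$ and $|\mathcal AX_a|$ are at most $N$.

Let $\varepsilon(t)$ be the $\pi_t(\cdot|Y(t))$-probability that $|X(\sigma)-Y(t)|_\infty>\eta/4$. Its mean is a tail probability of the noise, at most $2Ne^{-\lambda\eta/4}$. By Markov's inequality, with probability $1-o(1/N)$ we have $\int_0^{t_{\max}}\varepsilon\le N^{-2}$ and $|Y(0)-X(\sigma_0)|_\infty\le\eta/4$.

On this event, $Y$ is farther than $\eta/4$ from the range of $X$ for a total time at most $N^{-2}$. It is therefore always within $\eta/2$ of that range. Subtracting $2N\int_0^t\varepsilon\le2/N$ from every coordinate now gives an admissible path. Comparing $\bar p_t$ with the law of $X$ proves the claim. ∎

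The proof also applies if the jumps and the drive of one spin are switched off during an initial interval. In that interval the spin is treated as a constant.

## II. Construction of the couplings

### A. Parameters and matrices

Fix a small $\delta>0$, to be chosen in terms of $m$, and put

$$
\tau=\ln^2\delta,\qquad\theta=e^{-\tau},\qquad\Lambda=\theta^{-1/4}.
$$

From now on $c,C$ and the constants in $O(\cdot)$ are absolute, $o(\cdot)$ refers to $\delta\to0$, and $N$ is large given all other parameters. A quantity is *negligible* if it is smaller than every power of $\delta$, uniformly in $N$, in time and in the level index below. We write $|\cdot|$ for the Euclidean norm and $d(\cdot,\cdot)$ for the Hamming distance.

We use three standard facts [18,20] about an $r\times n$ matrix $U$ with independent uniform entries $\pm r^{-1/2}$. Here $n\ge C_0r$ for an absolute integer $C_0$, and $U_I$ is the submatrix with columns in $I$. Each fact holds with probability tending to one as $r\to\infty$ at bounded $n/r$.

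- **(M1)** $\|U_I\|^2\le C[1+|I|\ln(en/|I|)/r]$ for every nonempty $I$.
- **(M2)** $\|U^{\mathsf T}v\|_1\ge cn|v|/\sqrt r$ for every $v$.
- **(M3)** $\|U_I^{\mathsf T}U_I-1\|\le\epsilon$ for every $|I|\le k$, provided $r\ge C\epsilon^{-2}k\ln(en/k)$, where $\epsilon\in(0,1)$ is fixed.

Set $R_\nu=\vartheta^\nu C_1/\delta$. The absolute constant $C_1$ is large, and the absolute constants $\vartheta,c_*\in(0,1)$ are fixed in Sec. III D. Let $q=O(\ln(1/\delta))$ be the first integer with $R_q\le\delta^5$.

Level $0$ consists of $n_0$ data neurons. The sizes of the other levels are defined by

$$
r_0=\lceil\delta N\rceil,\qquad n_{j+1}=qC_0r_j,\qquad r_j=\lceil\delta n_j\rceil\quad(j\ge1).
$$

They decrease geometrically. We stop at the first $L$ with $n_L\le\delta N^{2/3}$. Level $j+1$ is divided into $q$ *layers* of length $C_0r_j$.

For $j<L$, choose sign matrices as above, $A_j$ of size $r_j\times n_j$ and $F_j$ of size $r_j\times C_0r_j$, satisfying (M1) and (M2). Put $\kappa_j=\delta^5r_j$ and $\kappa=\kappa_0$. We also require (M3) for $[A_j,F_j]$ with $k=2\kappa_j$ and $\epsilon=\delta^2$, which is possible for small $\delta$.

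For a vector $x$ on level $j$ and a vector $x'$ on level $j+1$, define the residuals

$$
E_{j,\nu}(x,x')=A_jx-c_*\sum_{\nu'\le\nu}R_{\nu'-1}F_jx'^{(\nu')},\qquad E_j=E_{j,q}.\tag{S2}
$$

Thus $E_j$ is small when the layers $x'^{(\nu)}$ are the digits of $A_jx$. By (M1) and the choice of $C_1$, $|A_jx|\le R_0\sqrt{r_j}$ for every sign vector $x$.

**Lemma 2.** *Let $\alpha,\alpha'$ each have at most $\kappa_j$ nonzero entries. The number of entries of*

$$
(A_j^{\mathsf T}A_j-1)\alpha+A_j^{\mathsf T}F_j\alpha'+A_j^{\mathsf T}v
$$

*with modulus above $1/4$ is at most $C(\delta^4|\alpha|^2+\delta^4|\alpha'|^2+|v|^2)$, provided this bound is less than $\kappa_j-1$.*

*Proof.* By (M3), the restriction to any set of at most $\kappa_j$ entries has norm at most $\delta^2|\alpha|+\delta^2|\alpha'|+2|v|$. Apply this to the large entries, or to $\lfloor\kappa_j\rfloor$ of them if there are more. ∎

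### B. Populations and fields

*Clock.* There is one seed neuron $s_*$, a reference population with magnetization $b$, and clock populations with magnetizations $\chi_1,\dots,\chi_{k_L+1}$. The indices that we need are

$$
k(j,\nu)=3[(j-1)q+\nu]-2,\qquad k_j=3(j+1)q+2,\qquad k_*=3Lq+1 .
$$

The reference population and clocks $1$ and $k_0$ have $\lceil\delta N\rceil$ neurons each. The other clocks have $\lceil N^{2/3}\rceil$. The gate signals are $g_k=(\chi_k+b)/2$.

*Balancers.* These $\lceil\delta N\rceil$ neurons $u$ provide the effective self-coupling of the data $x_0$. Choose sign matrices $B,B'$ with $r_*=\lceil\theta N\rceil$ rows, satisfying (M1) and (M2), and set

$$
e=\sqrt\delta\,B'u-Bx_0 .
$$

*Trackers.* Each of two trackers consists of $2M$ groups of $C_0r_0$ neurons, where $M=\lceil\delta^{-1/2}\rceil$. With $\omega=\tau\delta^3$, the output $z_1$ or $z_2$ of a tracker is $\omega F_0$ applied to the sum of its groups. Both follow the target

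$$
z_0=-E_0(x_0,x_1).
$$

They act on the data with opposite signs, so correction begins when tracker 2 is switched off.

*Levels.* Each site of a level $j\ge1$ has two *comparators* $v^\pm$, two *latches* $l^\pm$ and one *register* neuron $x$. The comparators compute a digit, the latches hold it temporarily, and the register keeps it. The input to layer $\nu$ of level $j$ is

$$
a=R_{\nu-1}^{-1}F_{j-1}^{\mathsf T}E_{j-1,\nu-1}(l_{j-1}^+,l_j^+),\qquad l_0^+:=x_0 .\tag{S3}
$$

*Stores.* Each site $i$ of level $L$ also has a population of $\lceil N^{1/3}\rceil$ neurons, with magnetization $\bar s_i$.

The restoring fields of the registers are

$$
G_j=x_j-A_j^{\mathsf T}E_j(x_j,x_{j+1})\quad(1\le j<L),\qquad G_L=\bar s .
$$

The unnormalized fields $\varphi$ are the following homogeneous linear forms in the spins.

| Population | Field $\varphi$ |
|---|---|
| seed | $b$ |
| reference | $s_*+2b$ |
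| clock $1$ | $b-(1-\theta)s_*$ |
| clock $k+1$ | $\chi_k-(1-\theta)b-\theta^{-1/2}(b-\chi_1)$ |
| data | $x_0+B^{\mathsf T}e+A_0^{\mathsf T}(z_1-z_2)$ |
| balancers | $\sqrt\delta\,u-B'^{\mathsf T}e$ |
| tracker 1, every group | $F_0^{\mathsf T}(z_0-z_1)$ |
| tracker 2, $M$ groups of each sign | $F_0^{\mathsf T}(z_0-z_2)\pm\Lambda g_{k_0}$ |
| comparators $v^\pm$ of layer $(j,\nu)$ | $a\pm\Lambda g_{k(j,\nu)+1}$ |
| latches $l_j^\pm$ | $l_j^\mp+v_j^++v_j^-\pm\Lambda g_{k_j}$ |
| register $x_j$ | $G_j+\Lambda(l_j^++l_j^-)$ |
| store $i$ | $\bar s_i+\frac14l_{L,i}^+-2b+3g_{k_*}-g_{k_*+1}$ |

Self-terms cancel for the data, balancers and registers, because all matrix columns are unit vectors. For the reference, stores and trackers we delete them. This changes a tracker field by $\omega$, and the other fields by amounts that vanish as $N\to\infty$.

Every clock neuron and every latch $l^+$ has a probe. All remaining neurons carry data, so $N-n_0=O(\sqrt\delta N)$.

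Each coefficient vector is nonzero and has norm bounded in terms of $\delta$ alone. Rescaling it to norm $\sqrt N$ defines a row of $J$, and (2) holds.

Clock records are always open, and $\hat\chi_k$ is their mean on clock $k$. The records of $l_j^+$ are called $y_j$. In layer $(j,\nu)$ they are open exactly when $\hat\chi_{k(j,\nu)+2}<0$. Their initial values are arbitrary. Finally, $y_0$ denotes the initial value of $x_0$.

### C. Typical patterns

Call an initial configuration *regular* if

$$
|b|,|\chi_1|,|\chi_{k_0}|\le\theta,\qquad|Bx_0|,|B'u|\le4\sqrt N,\qquad|z_1|,|z_2|\le4\omega\sqrt{2MC_0r_0}.\tag{S4}
$$

Let $\mathcal T$ be the set on which these inequalities hold with the right-hand sides halved.

For a uniform sign vector $s$ and any matrix $U$, one has $\Pr(|Us|>2\|U\|_F)\le2\exp(-c\|U\|_F^2/\|U\|^2)$ [21]. Together with (M1) and Hoeffding's inequality, this shows that the complement of $\mathcal T$ has exponentially small density. By (M1), every configuration within distance $c_mN$ of $\mathcal T$ is regular if $c_m$ is small enough in terms of $\delta$.

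## III. Proof of retention

Fix a regular initial configuration. By global spin-flip symmetry we may assume $s_*=1$. We first switch off the jumps and the drive of the seed for $t\le2\tau$. Section III G removes this modification.

Choose $\eta$ sufficiently small in terms of $\delta$, and set $\Omega_0=\eta/2$. Then choose $T_0\le1/2$ so that, for $T\le T_0$,

$$
\varphi_i\mu_i\ge|\varphi_i|-\eta,\qquad\text{and}\qquad|\mu_i-\operatorname{sgn}\varphi_i|\le\eta\ \text{ if }|\varphi_i|\ge\eta .\tag{S5}
$$

For a fixed sign $\varsigma$, and an affine function $V$ of the spins whose matrix $U$ has columns $U_i$,

$$
\mathcal G\,1[s_i\ne\varsigma]\le-1[s_i\ne\varsigma]+1[\varsigma\varphi_i<\eta]+\eta,\tag{S6}
$$

$$
\mathcal G|V|^2=2V\cdot U(\mu-s)+4\sum_iw_i|U_i|^2 .\tag{S7}
$$

We apply Lemma 1 to the $O_\delta(\ln N)$ population averages and squared norms used below, together with their negatives. Each is normalized by its population size $n$, which is at least a $\delta$-dependent multiple of $N^{2/3}$. A move affects a bounded number of them.

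For $X=|V|^2/n$, a flip gives $|\Delta X|\le4(|V\cdot U_i|+|U_i|^2)/n$. Since $\|U\|=O_\delta(1)$ and $|V|^2=O_\delta(n)$,

$$
|\Delta X|=O_\delta(N^{-1/3}),\qquad\sum_{\rm moves}|\Delta X|=O_\delta(1).
$$

The same bounds hold for the averages, using Taylor's formula for (S11). The one exception is $Z$ in Sec. III E, which satisfies the first bound and for which we estimate $\mathcal AZ$ directly.

We now follow an arbitrary admissible path and denote its coordinates by the names of the observables. For all of them except $Z$, the tolerances in (S1) cause errors that we make smaller than $\theta^3$ by the choice of $\eta$, and we omit these errors. An observable that depends only on closed records has $\mathcal AX=0$, so its coordinate cannot increase. Bounds that depend on each other are proved up to the first time one of them could fail.

### A. The clock

The reference field is positive, so $\dot b=1-b$. It remains positive after the seed is released, whatever the seed does. The field of clock 1 changes sign at $t_1=\tau+O(\theta)$ and likewise remains positive afterwards.

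On $[2\sqrt\theta,t_1]$ we have $b-\chi_1\ge3\sqrt\theta$. All other clocks then have negative fields, and $\chi_k(t_1)=-1+O(\theta)$ for every $k$.

Suppose clock $k$ switches on at $t_k$. The field $\varphi$ of clock $k+1$ stays negative until then, and at $t_k$ it lies between $-3\theta^{-1/2}$ and $-1$. Subsequently $\dot\varphi=\theta-\varphi$. It therefore crosses zero once, at a time $t_{k+1}$ with

$$
\tau\le t_{k+1}-t_k\le2\tau,
$$

and it spends time $O(\theta)$ in $[-\theta^2,\theta^2]$. We call $[t_k,t_{k+1}]$ a *tick*. By induction,

$$
g_k=O(\theta)\ \text{ on }[t_1,t_k],\qquad g_k=1-e^{-(t-t_k)}+O(\theta)\ \text{ for }t\ge t_k .
$$

By (S4), also $g_{k_0}=O(\sqrt\theta)$ on $[0,t_1]$.

Thus $\Lambda g_k$ is negligible on $[t_1,t_k]$, and $\Lambda g_{k_0}$ is negligible on $[0,t_{k_0}]$. The signal $\Lambda g_k$ exceeds $\theta^{-1/8}$ from a negligible time after $t_k$ onwards. The observables whose drift we estimate using a gate have speed at most $\delta^{-C}$, so we may treat the switch as instantaneous.

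Apart from the terms containing $\Lambda$, the fields of the comparators, registers and trackers always have mean square at most $\delta^{-C}$. A term of size $\theta^{-1/8}$ or more therefore dictates their signs on all but a negligible fraction of sites.

Finally, $\hat\chi_k$ has drift $\gamma(\chi_k-\hat\chi_k)$. Hence $\hat\chi_k<-1/2$ on $[t_1,t_k]$, and $\hat\chi_k>1/2$ after $t_{k+1}$.

### B. Latching

Consider one layer of level $j$, and write $k=k(j,\nu)$. Let $P$ be the fraction of sites with $v^+=-1$ plus the fraction with $v^-=1$. Let $Q$, $U$ and $V$ be the fractions with $l^+\ne l^-$, $l^+\ne y$ and $x\ne y$, respectively.

After $t_{k+1}$ the comparators are driven to $(+,-)$, where their contributions to the latch fields cancel. An agreeing latch pair then stays put, and a disagreeing pair agrees at rate 2. Up to negligible terms, on $[t_{k+1},t_{k_j}]$,

$$
\begin{aligned}
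\dot P&\le-P, & \dot Q&\le-2Q+4P,\\
\dot U&\le-\gamma U\,1[t\le t_{k+2}]+Q+P,\qquad & \dot V&\le-V+Q+2U .
\end{aligned}
$$

All four quantities are negligible at $t_{k+2}$. They remain so until $t_{k_j}$, which is only $O(q\tau)$ later. From $t_{k+3}$ on, the records of this layer are permanently closed.

Consequently, level $j$ is *complete* at time $t_{3jq+1}$: the string $y_j$ no longer changes, and until $t_{k_j}$ the latches and register agree with it on all but a negligible fraction of sites. These bounds hold whatever the comparator inputs were. They therefore do not deteriorate from one layer to the next.

At $t_{k_j}$ the latches are *released*, meaning that they are driven to $(+,-)$. The fraction of sites with $l_i^{y_i}\ne y_i$ is then at most $U+Q$, and it stays negligible by (S6). At all other sites,

$$
y_i(l_i^++l_i^-)\ge0 .\tag{S8}
$$

Thus the released latches do not oppose a correct restoring field.

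### C. Holding the data

Write $d_0=d(x_0,y_0)$ and $\zeta=|e|/\sqrt{r_*}$, and suppose $d_0\le\kappa$. We estimate the drift of $|e|^2$.

By (S5) and (S7), the balancers contribute at most

$$
-2\sqrt\delta\,\|B'^{\mathsf T}e\|_1-2e\cdot(e+Bx_0)+C\delta^2N .
$$

By (M2), the first term is at most $-c\delta^{3/2}N\zeta$. By (M1) and (S4),

$$
|e\cdot Bx_0|\le|e|\big(|By_0|+2\|B\|\sqrt{d_0}\big)\le C(\sqrt\theta+\delta^3)N\zeta .
$$

Flipping data neuron $i$ changes $|e|^2$ by

$$
4\big[1+x_{0,i}(B^{\mathsf T}e)_i\big]=4x_{0,i}\big[\varphi_i-(A_0^{\mathsf T}(z_1-z_2))_i\big].
$$

Here $w_ix_{0,i}\varphi_i\le\eta$ by (S5). In every configuration $|z_1|,|z_2|\le C\tau\sqrt\kappa$. The data therefore contribute at most

$$
4\|A_0^{\mathsf T}(z_1-z_2)\|_1+4\eta N=O(\tau\delta^{5/2}N).
$$

Altogether,

$$
\theta\,\mathcal G\zeta^2\le-c\delta^{3/2}\zeta+C\delta^2 .
$$

Initially $\zeta=O(\theta^{-1/2})$. After the negligible time $O(\sqrt\theta\,\delta^{-3/2})$ we thus have $\zeta\le C\sqrt\delta$, for as long as $d_0\le\kappa$.

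By (M1), any $r_*$ entries of $B^{\mathsf T}e$ then have squared norm at most $C\tau\delta r_*<r_*/16$. Hence

$$
\#\{i:|(B^{\mathsf T}e)_i|>1/4\}<r_* .\tag{S9}
$$

Next we show that the trackers cancel until $t_{k_0}$. For corresponding neurons of the two trackers, let $a_1,a_2$ be the entries of $F_0^{\mathsf T}(z_0-z_1)$ and $F_0^{\mathsf T}(z_0-z_2)$. Their fields differ from $a_1,a_2$ by $O(\omega)$, so (S5) gives $(a_2-a_1)(\mu_1-\mu_2)\le C\omega$. By (S7),

$$
\mathcal G|z_1-z_2|^2\le-2|z_1-z_2|^2+C\omega^2Mr_0 .
$$

Since $\omega^2Mr_0=O(\tau^2\sqrt\delta\,\kappa)$, condition (S4) implies $|z_1-z_2|^2=O(\tau^2\sqrt\delta\,\kappa)$ on $[0,t_{k_0}]$.

By Lemma 2 and (S9), all but $O(\tau^2\sqrt\delta\,\kappa)$ data neurons have $x_{0,i}\varphi_i\ge1/2$ after the initial transient. This bounds their total flip rate. The transient itself adds a negligible amount to $d_0/N$. As $t_{k_0}=O(q\tau)$,

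$$
d_0\le\delta^{0.4}\kappa\qquad\text{on }[0,t_{k_0}].\tag{S10}
$$

### D. Accuracy of the digits

Consider layer $\nu$ of level $j$ during its three ticks $[t_k,t_{k+3}]$, where $k=k(j,\nu)$. Write $r=r_{j-1}$, $R=R_{\nu-1}$ and $E=E_{j-1,\nu-1}(y_{j-1},y_j)$. The records entering $E$ are already closed. Assume inductively that $|E|\le R\sqrt r$.

Let $a^*=F_{j-1}^{\mathsf T}E/R$ be the ideal input, so that $|a^*|^2\le Cr$. The actual input (S3) satisfies

$$
|a-a^*|^2=O(\delta^{0.2}r).
$$

For $j\ge2$ this follows from Sec. III B. For $j=1$ it follows from Sec. III B, (S10) and (M3), provided $R\ge\delta^{2.6}$.

For a sign vector $s$ on the layer, define the weighted error

$$
W(s)=\frac1r\sum_i\frac{(a_i^*)^2}{1+(a_i^*)^2}\,1[s_ia_i^*<0].\tag{S11}
$$

Put $\varsigma_i=\operatorname{sgn}a_i^*$, with either choice at zero. During the first tick, a comparator has $\varsigma_i\varphi_i<\eta$ only if $|a_i^*|\le|a_i-a_i^*|$ up to a negligible amount. By (S6), $W(v^\pm)$ relaxes to $O(\delta^{0.2})$. Two correct comparators force both latches, so $W(l^\pm)$ relaxes to the same order.

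When the comparators are switched off, the gate pushes $v_i^{\varsigma_i}$ towards $\varsigma_i$. The weighted error of the vector $(v_i^{\varsigma_i})$ therefore stays $O(\delta^{0.2})$ during all three ticks.

Wherever $v_i^{\varsigma_i}=\varsigma_i$, the latches are either forced correctly or copy each other. In both cases the number of wrong latches at that site has nonpositive drift. Hence $W(l^\pm)=O(\tau\delta^{0.2})$ during the last two ticks. The records relax towards $l^+$ while open, so $W(y)=o(1)$ at $t_{k+3}$.

By the Cauchy–Schwarz inequality and (M2),

$$
y\cdot a^*\ge\|a^*\|_1-o(r)\ge c\,r\varrho-o(r),\qquad\varrho=\frac{|E|}{R\sqrt r}\in[0,1].
$$

The next residual $E'=E-c_*RF_{j-1}y$ therefore satisfies

$$
\frac{|E'|^2}{R^2r}\le\varrho^2-2cc_*\varrho+Cc_*^2+o(1).
$$

The right-hand side is convex in $\varrho$. For a small absolute $c_*$, its values at $0$ and $1$ are strictly below an absolute constant $\vartheta^2<1$. This fixes $c_*$ and $\vartheta$ and closes the induction.

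On level 1 the induction stops when $R<\delta^{2.6}$. Whatever their values, the remaining digits change the residual by only $O(\delta^{2.6}\sqrt{r_0})$. Thus, from the completion of the levels involved onwards,

$$
|E_0(y_0,y_1)|^2=O(\delta^{0.2}\kappa),\qquad|E_j(y_j,y_{j+1})|^2\le\delta^{10}r_j\quad(1\le j<L).\tag{S12}
$$

### E. Stability of the cascade

We begin with the stores. Level $L$ is complete at $t_{k_*}$. Up to negligible errors, the common part of the store fields equals $-2$ on $[t_1,t_{k_*}]$. It rises to $1$ in the next tick, falls to $0$ in the following tick, and then stays there. During these two ticks, $l_{L,i}^+=y_{L,i}$ outside a negligible fraction of sites. Write $y_i=y_{L,i}$ and

$$
S_\pm=\frac1{n_L}\sum_{i:\,y_i=\pm1}\min\{1-y_i\bar s_i,\tfrac18\}.
$$

At $t_{k_*}$ the stores have been driven to $-1$, so $S_-$ is negligible. A store with $l_{L,i}^+=-1$ and $\bar s_i<-7/8$ has a negative field throughout both ticks. A summand equal to $1/8$ cannot increase. Hence $S_-$ stays negligible until $t_{k_*+2}$.

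A store with $l_{L,i}^+=1$ has a positive field on $[t_{k_*}+C,t_{k_*+1}]$, whatever its state. Thus $n_L^{-1}\sum_{y_i=1}(1-\bar s_i)$, and with it $S_+$, is negligible at $t_{k_*+1}$. In the next tick, stores with $\bar s_i>7/8$ have positive fields, so $S_+$ stays negligible.

For later times we use

$$
Z=\frac1{n_L}\sum_i\phi(y_i\bar s_i),\qquad\phi(v)=\frac1{1+e^{\lambda(v-1/2)}},\qquad\lambda=N^{3/10}.
$$

It is negligible at $t_{k_*+2}$. One flip changes $\phi'$ by a factor tending to one, because $\lambda N^{-1/3}\to0$.

If $v=y_i\bar s_i\in[0.4,0.6]$, the store field has sign $y_i$ regardless of the latch. For large $N$, then,

$$
\mathcal A\phi\le-|\phi'(v)|(1-v-C\eta)<0 .
$$

For all other $v$ we have $|\phi'(v)|\le\lambda e^{-\lambda/10}$. Hence $\mathcal AZ\le C\lambda e^{-\lambda/10}$, and $Z$ stays negligible until $t_{\max}$. In particular, $y_iG_{L,i}\ge1/2$ outside a negligible fraction of sites.

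Now put $D_j=d(x_j,y_j)/n_j$. We claim that every complete level satisfies

$$
D_j\le\delta^{10}\qquad(1\le j\le L).\tag{S13}
$$

Before its latches are released, this follows from Sec. III B. For level $L$ after release, it follows from the bound on $Z$, (S6) and (S8).

When a level $j<L$ is released, level $j+1$ is already complete. By (S2),

$$
G_j-y_j=-(A_j^{\mathsf T}A_j-1)(x_j-y_j)+A_j^{\mathsf T}F_j\alpha'-A_j^{\mathsf T}E_j(y_j,y_{j+1}),
$$

where

$$
\alpha'=c_*\sum_\nu R_{\nu-1}\big(x_{j+1}^{(\nu)}-y_{j+1}^{(\nu)}\big),\qquad|\alpha'|^2\le C\delta^{-2}n_{j+1}D_{j+1}.
$$

While (S13) holds, both $x_j-y_j$ and $\alpha'$ have fewer than $\kappa_j$ nonzero entries. Lemma 2, together with (S6), (S8) and (S12), gives

$$
\dot D_j\le-D_j+C\delta^2(D_j+D_{j+1})+C\delta^{11}.
$$

This is negative when $D_j=\delta^{10}$ and $D_{j+1}\le\delta^{10}$. No level can therefore be the first to violate (S13). The same estimates show that the total flip rate of $x_1$ is $O(\delta^{10}N)$ once level 1 is complete.

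### F. Correcting the data

Level 1 is complete at $t_{k_0-1}$. From then on, (S12) and (S13) give

$$
|E_0(y_0,x_1)|^2=O(\delta^{0.2}\kappa).\tag{S14}
$$

Let $f=z_1-z_0$ be the error of tracker 1. Suppose that

$$
d_0\le\kappa,\qquad\#\{i:x_{0,i}\varphi_i<1/2\}\le2\kappa .\tag{S15}
$$

By Sec. III C, this holds on $[t_{k_0-1},t_{k_0}]$. By (M3) and (S14), it implies $|z_0|\le C\sqrt\kappa$.

By (S7) and (M2), tracker 1 contributes to $\mathcal G|f|^2$ at most

$$
-c\tau\sqrt\kappa\,|f|-2f\cdot(f+z_0)+O(\tau^2\sqrt\delta\,\kappa).
$$

The data contribute at most $C\sqrt\kappa|f|+C\kappa$, by (S15) and (M3). The register $x_1$ obeys the same bound, since its matrix in $z_0$ has norm $O(1/\delta)$ and its flip rate is $O(\delta^{10}N)$. Thus

$$
\mathcal G|f|^2\le-2|f|^2-c\tau\sqrt\kappa\,|f|+C\kappa .\tag{S16}
$$

It follows that $|f|^2=O(\kappa/\tau^2)$ at $t_{k_0}$. At that time $|z_2|^2=O(\kappa/\tau^2)$ as well. Indeed, $z_2=f+z_0-(z_1-z_2)$, and the last two terms are controlled by (S10), (S14) and Sec. III C.

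After $t_{k_0}$, the two halves of tracker 2 are driven to opposite signs, where their outputs cancel. By (S7),

$$
\mathcal G|z_2|^2\le-|z_2|^2+O(\tau^2\sqrt\delta\,\kappa).
$$

Hence $|z_2|^2$ remains $O(\kappa/\tau^2)$.

The data field can be written as

$$
\varphi=y_0-(A_0^{\mathsf T}A_0-1)(x_0-y_0)+A_0^{\mathsf T}\big[f-z_2-E_0(y_0,x_1)\big]+B^{\mathsf T}e .
$$

Suppose $d_0\le\kappa$ and $|f|^2\le\kappa/\tau$. By Lemma 2, (S9) and (S14), all but $O(\kappa/\tau)$ sites have $y_{0,i}\varphi_i\ge1/2$. This implies (S15), and by (S6),

$$
\dot d_0\le-d_0+O(\kappa/\tau).
$$

Together with (S16), this prevents either assumed bound from failing. Every admissible path therefore has $d_0\le\kappa$ on $[0,t_{\max}]$.

### G. Conclusion of the proof

By Lemma 1, at each $t\le t_{\max}$ the modified evolution has $d_0\le2\kappa$ with probability at least $1-1/N$.

It remains to restore the seed dynamics on $[0,2\tau]$. Let $\rho'$ be the modified state and $w_*$ the classical flip rate of the seed. The omitted part of the generator, applied to $\rho'$, has trace norm at most $C(|\Omega|+\langle w_*\rangle_{\rho'}^{1/2})$.

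For $4\theta\le t\le2\tau$, Lemma 1 gives $b\ge\theta$ with probability at least $1-1/N$. On that interval $\langle w_*\rangle_{\rho'}\le\eta+1/N$. By Duhamel's formula and contractivity, the true and modified states differ in trace norm by $O(\theta+\tau\sqrt\eta)$ at all times.

Even if every auxiliary neuron is counted as wrong, the expected overlap with the initial configuration $\xi'$ is therefore $1-O(\sqrt\delta)$. Replacing $\xi'$ by $\xi$ costs at most $2c_m$. Choosing first $\delta$ and then $c_m$ small enough proves the Theorem. ∎

## IV. Limiting cases

*Classical limit—* At $\Omega=0$, Eq. (1) restricted to diagonal states is asynchronous Glauber dynamics. The Theorem therefore also holds for classical asymmetric networks without self-couplings, at sufficiently low positive temperature.

*Diluted networks—* Divide the neurons into disjoint blocks of a large size $N_0$ dividing $N$. In each block use the network of the Theorem for overlap $m'=(1+m)/2$, with fields normalized by $1/\sqrt{N_0}$. Every neuron has fewer than $N_0$ inputs, and the blocks evolve independently.

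If at most a fraction $(1-m)/4$ of the blocks start outside $\mathcal T$, the total expected overlap is at least $m$ until time $\exp(N_0^{1/4})$. A random pattern violates this condition with probability at most

$$
2^{N/N_0}\,e^{-c_{m'}(1-m)N/4}.
$$

Taking $N_0\to\infty$ with $N_0<\ln N$ meets the connectivity bound of Ref. [5]. For $T\le T_0(m')$ and $|\Omega|\le\Omega_0(m')$, a number of random patterns exponential in $N$ is still retained for a diverging time. This uses a chosen block graph, and we make no claim for randomly diluted graphs.
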